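\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\numberwithin{equation}{section}

\begin{document}
\title{A sharp remainder for the prediction error of principal component regression with dependent coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare principal component regression (PCR) with the oracle that knows the population principal components. The covariance operator is arbitrary, the coordinates of the design may be dependent, and the number $d$ of components may be proportional to the sample size $n$. Under $2+\varepsilon$ moments, the variance is at most of the oracle order $\sigma^2d/n$. Under six moments, we obtain an explicit remainder for the bias. It is attained by a sub-Gaussian design for every covariance with a well separated leading eigenspace, and it can exceed the remainder known for independent coordinates by a factor of order $n$. The number six cannot be lowered.
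\end{abstract}

\section{Introduction}
\subsection{Model}
We observe $n$ independent copies $(Y_i,X_i)$ of a pair $(Y,X)$ with
\[
Y=\langle f,X\rangle+\epsilon,\qquad \E(\epsilon|X)=0,\qquad \E(\epsilon^2|X)=\sigma^2 .
\]
The unknown slope $f$ and the centered design $X$ take values in a separable Hilbert space $\HH$, and $\E\|X\|^2<\infty$. We write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of $\Sigma=\E X\otimes X$ and $f_j$ for the coordinates of $f$ in its eigenbasis.

PCR fits least squares on the first $d$ empirical principal components, and our question is how much is lost by not knowing the population ones. For $f=\Sigma^sh$ and $r\le d$, Wahl \cite[Theorem 1]{W} bounds the prediction risk, given the design, by a multiple of
\begin{equation}\label{old}
\lambda_{r+1}^{1+2s}\|h\|^2+R_1+\frac{\sigma^2}{n}(d+R_2).
\end{equation}
The random terms $R_1$ and $R_2$ are related to the excess risk of principal component analysis. They are evaluated in \cite{W} for sub-Gaussian designs under conditions on eigenvalue gaps. For polynomial decay, these conditions require $d^2\log(ed)\le cn$.

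We show that $R_2$ is not needed for any $d\le cn$, as soon as the linear functionals of $X$ satisfy a moment condition of some order $q>2$. For $q=6$ we replace $R_1$ by $\delta_r\sum_{j\le r}f_j^2/\lambda_j$, where
\begin{equation}\label{delta}
\delta_r=\frac1n\sum_{j>r}\lambda_j^2+\Big(\frac{r\lambda_{r+1}+\sum_{j>r}\lambda_j}{n}\Big)^2
\end{equation}
and $\lambda_r$ is to exceed the discarded empirical eigenvalues by a constant factor. This is Theorem \ref{main}. Theorem \ref{lower} shows that $\delta_r$ is the right quantity, and Theorem \ref{six} shows that the bound is false for every $q<6$.

Rates for PCR under eigenvalue decay are studied in \cite{HH,BM}. Heavy-tailed factor models are treated in \cite{BGW}, and PCR as a spectral method in \cite{LLS}. Hucker and Wahl \cite{HW} prove the bound $C(\lambda_{d+1}\|f\|^2+\sigma^2d/n)$ for sub-Gaussian designs with $\sum_{j>d}\lambda_j\le cn\lambda_{d+1}$. Beyond this effective rank condition they require independent Karhunen--Lo\`eve coefficients.

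The closest result is that of Kim, Fu, Bartlett, Lee and Wu \cite[Theorem 3.2]{K}. For PCR with an eigenvalue threshold and \emph{independent sub-Gaussian} coefficients, they prove a high probability bound of the same form as ours, in which the role of $\delta_r$ is played by \eqref{delta} without the summand $r\lambda_{r+1}$. We remove independence, weaken sub-Gaussianity to six moments, and prove that this summand is the price of dependence. Our bounds hold in expectation. Unlike \cite{HW,K}, we do not treat the regime close to interpolation.

Several ideas are borrowed. The change of norm in \eqref{norm} is used in \cite{HW}. Splitting into leading and trailing coordinates and leaving out one observation are familiar from ridge regression \cite{TB,MR} and also underlie \cite{K}. The summand $r\lambda_{r+1}$ comes from the bias of order $r/n$ of misspecified least squares, for which see \cite{CKR}.

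\subsubsection*{Further notation}
We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, and $(g\otimes h)x=\langle h,x\rangle g$. We set
\[
\|g\|_\Sigma^2=\E\langle g,X\rangle^2,\quad \|g\|_n^2=\frac1n\sum_{i\le n}\langle g,X_i\rangle^2,\quad T_r=\sum_{j>r}\lambda_j,\quad \cN_a(t)=\sum_{j}\Big(\frac{\lambda_j}{\lambda_j+t}\Big)^a .
\]
The positive constants $c,C$ may vary between occurrences. Unless stated otherwise, they depend only on $q$ and $L$ from Assumption \ref{mom} and on the parameter $\theta$ from Section \ref{seclow}.

\subsection{Principal component analysis}
We may suppose that $\Sigma$ is injective, with orthonormal eigenbasis $(u_j)$. The operator $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$ has eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ and orthonormal eigenbasis $(\hat u_j)$. Eigenvalues with index larger than $\dim\HH$ are zero, and always $d\le\dim\HH$. Let $U_d$ and $\hat U_d$ be the spans of the first $d$ eigenvectors, $P_{\le d}$ and $\hat P_{\le d}$ the orthogonal projections onto them, and $P_{>d}$ and $\hat P_{>d}$ the complementary projections. A superscript $(i)$ means that the $i$th summand is omitted, as in $\hat\Sigma^{(i)}=\hat\Sigma-n^{-1}X_i\otimes X_i$.

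\begin{assumption}\label{mom}
There are $q\in(2,6]$ and $L\ge1$ such that $\E|\langle g,X\rangle|^q\le L^q\|g\|_\Sigma^q$ for all $g\in\HH$.
\end{assumption}
This assumption is in force throughout. It is inherited by linear images of $X$. Expanding in a basis and using Minkowski's inequality gives, for every bounded operator $\Gamma$,
\begin{equation}\label{mink}
(\E\|\Gamma X\|^q)^{2/q}\le L^2\,\E\|\Gamma X\|^2=L^2\|\Gamma\Sigma^{1/2}\|_2^2 .
\end{equation}
We call $X$ sub-Gaussian if $\|\langle g,X\rangle\|_{L^p}\le L\sqrt p\,\|g\|_\Sigma$ for all $g$ and $p\ge2$. Then Assumption \ref{mom} holds with $q=6$ and constant $\sqrt6L$.

\subsection{Principal component regression}
If $\hat\lambda_d>0$, the least squares estimator over $\hat U_d$ is
\[
\hat f_d=\sum_{j\le d}\hat\lambda_j^{-1}\Big(\frac1n\sum_{i\le n}Y_i\langle X_i,\hat u_j\rangle\Big)\hat u_j .
\]
As in \cite{W}, we study the risk $\E\|\tilde f_d-f\|_\Sigma^2$ of $\tilde f_d=\hat f_d\one\{\hat\lambda_d\ge\lambda_d/2\}$. The truncation only acts on an exponentially unlikely event.

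\subsection{The oracle estimator}
The oracle fits least squares over $U_d$. For sub-Gaussian $X$ and $d\le cn$, the risk of its truncated version is at most
\begin{equation}\label{oracle}
C\Big(\sum_{j>d}\lambda_jf_j^2+\frac{\sigma^2d}{n}\Big)
\end{equation}
plus an exponentially small term \cite[Proposition 1]{W}. This is our benchmark.

\section{Analysis of the prediction error}
In Sections \ref{secbv}--\ref{secvar}, the dimension $d$ may be a function of the design unless stated otherwise, while $r$ is deterministic.

\subsection{The bias-variance decomposition}\label{secbv}
\begin{lemma}[{\cite[Lemma 1]{W}}]\label{bv}
If $\hat\lambda_d>0$, then
\[
\E(\|\hat f_d-f\|_\Sigma^2|X_1,\dots,X_n)=\|\hat P_{>d}f\|_\Sigma^2+\frac{\sigma^2}{n}V_d,\qquad V_d=\sum_{j\le d}\frac{\|\hat u_j\|_\Sigma^2}{\hat\lambda_j}.
\]
\end{lemma}
\begin{proof}
Given the design, $\hat f_d$ has mean $\hat P_{\le d}f$ and covariance operator $\sigma^2n^{-1}\sum_{j\le d}\hat\lambda_j^{-1}\hat u_j\otimes\hat u_j$.
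\end{proof}

\subsection{Lower bounds for the empirical covariance}\label{seclow}
Fix $\theta\in[1/2,1)$ and put $\kappa=\theta^{1/3}$. The next two lemmas are proved in Appendix \ref{applow}. The first is a standard lower isometry estimate in the spirit of \cite{KM}.

\begin{lemma}\label{iso}
There is $c_0\in(0,1)$ with the following property. If $n\ge2/c_0$, $\mu\ge0$ and $\cN_1(\mu)\le c_0n$, then with probability at least $1-e^{-c_0n}$,
\begin{equation}\label{isoeq}
\hat\Sigma^{(i)}+\mu\ge\kappa(\Sigma+\mu)\qquad\text{for all }i\le n.
\end{equation}
\end{lemma}

The second says that the trailing coordinates lift a fixed proportion of the empirical eigenvalues. In \cite[Lemma 3]{HW}, such an upward bias is derived from independence.

\begin{lemma}\label{floor}
Let $p_0=(2L^2)^{-q/(q-2)}$ and $1\le k\le n$. With probability at least $1-e^{-p_0^2k/8}$, we have $\hat\lambda_j\ge T_k/(4n)$ for all $j\le p_0k/4$.
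\end{lemma}

From now on, let $n\ge 2/c_0$, $k_n=\lfloor c_0n/2\rfloor$ and $\mu=2T_{k_n}/(c_0n)$. Then $\cN_1(\mu)\le c_0n$, and
\begin{equation}\label{mu}
\mu\le \frac{2T_r}{c_0n}\qquad\text{for all }r\le k_n .
\end{equation}
Let $\cE$ be the event \eqref{isoeq}. For $r\le k_n$, let $\Lambda$ and $A$ be the compressions of $\Sigma$ and $\hat\Sigma$ to $U_r$, and define
\[
\cA=\{A\ge\kappa\Lambda\},\qquad \cA_i=\{A^{(i)}\ge\kappa\Lambda\}\subseteq\cA .
\]
Lemma \ref{iso}, applied to $P_{\le r}X$ with $0$ in place of $\mu$, gives $\PP(\cA_i^c)\le e^{-c_0n}$. For a deterministic $t>0$ with $t\ge\mu$, put
\[
\cG=\cE\cap\cA\cap\{\hat\lambda_d\ge c_0t/16\}.
\]
We will use two changes of norm, the second of which follows from the first:
\begin{align}
\|g\|_\Sigma^2&\le2\|g\|_n^2+2\mu\|g\|^2&&\text{on $\cE$, for all }g\in\HH,\label{norm}\\
\|g\|_\Sigma^2&\le C\|g\|_n^2&&\text{on $\cG$, for all }g\in\hat U_d.\label{norm2}
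\end{align}

Suppose that $1\le d\le cn$ is deterministic. Lemma \ref{iso} for $P_{\le d}X$ and the min-max principle give $\hat\lambda_d\ge\lambda_d/2$ with probability at least $1-e^{-cn}$. Lemma \ref{floor} with $k=k_n$ gives $\hat\lambda_d\ge c_0\mu/8$ with probability at least $1-e^{-cn}$. Hence, for $t=\lambda_d+\mu$,
\begin{equation}\label{good}
\PP(\cG\cap\{\hat\lambda_d\ge\lambda_d/2\})\ge1-4e^{-cn}.
\end{equation}

\subsection{Relating the bias to a least squares problem}
We begin with two simple bounds.

\begin{proposition}\label{crude}
For every $v\in\HH$, we have $\E\one_\cG\|\hat P_{>d}v\|_\Sigma^2\le C\|v\|_\Sigma^2$. For every $g\in U_r$, we have $\|\hat P_{>d}g\|_\Sigma\le2(\hat\lambda_{d+1}+\mu)\|\Lambda^{-1/2}g\|$ on $\cE$.
\end{proposition}
\begin{proof}
By \eqref{norm2}, $\|\hat P_{>d}v\|_\Sigma\le\|v\|_\Sigma+C\|\hat P_{\le d}v\|_n\le\|v\|_\Sigma+C\|v\|_n$ on $\cG$, and $\E\|v\|_n^2=\|v\|_\Sigma^2$. By \eqref{norm}, $\|\Sigma^{1/2}\hat P_{>d}\Sigma^{1/2}\|_\infty=\|\Sigma^{1/2}\hat P_{>d}\|_\infty^2\le2(\hat\lambda_{d+1}+\mu)$ on $\cE$.
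\end{proof}

To improve the second bound, fix $1\le r\le k_n$ and $g\in U_r$ with $\|\Lambda^{-1/2}g\|=1$. Put $x_i=P_{\le r}X_i$, $y_i=P_{>r}X_i$ and $B=n^{-1}\sum_iy_i\otimes x_i$. On $\cA$, the eigenvalues of $A$ are at least $\kappa\lambda_r$, so
\[
w(z)=B(A-z)^{-1}g
\]
is holomorphic near the disc $|z|\le\kappa^2\lambda_r$. Here we complexify $\HH$, extending $\langle\cdot,\cdot\rangle$ bilinearly and the norms in the Hermitian way. Note that $BA^{-1}$ is the least squares operator for regressing the $y_i$ on the $x_i$. We write $\av$ for the average over the circle $|z|=\kappa^2\lambda_r$.

\begin{lemma}\label{cauchy}
On $\cA\cap\{\hat\lambda_{d+1}\le\theta\lambda_r\}$, we have for all $j>d$,
\begin{align}
\langle\hat u_j,g\rangle^2&\le C\av|\langle\hat u_j,w(z)\rangle|^2,\label{c1}\\
\langle\hat u_j,g+w(0)\rangle^2&\le C(\hat\lambda_{d+1}/\lambda_r)^2\av|\langle\hat u_j,w(z)\rangle|^2.\label{c2}
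\end{align}
\end{lemma}
\begin{proof}
Projecting $\hat\Sigma\hat u_j=\hat\lambda_j\hat u_j$ onto $U_r$ gives $(A-\hat\lambda_j)P_{\le r}\hat u_j=-B^*\hat u_j$. Thus $\langle\hat u_j,g\rangle=-\varphi(\hat\lambda_j)$ with $\varphi(z)=\langle\hat u_j,w(z)\rangle$. By Cauchy's formula,
\[
\varphi(\hat\lambda_j)=\av\frac{z\varphi(z)}{z-\hat\lambda_j},\qquad \varphi(\hat\lambda_j)-\varphi(0)=\av\frac{\hat\lambda_j\varphi(z)}{z-\hat\lambda_j}.
\]
Since $\hat\lambda_j\le\kappa^3\lambda_r=\kappa|z|$ on the circle, both claims follow from the Cauchy--Schwarz inequality.
\end{proof}

The empirical eigenvectors have now been separated from $w(z)$, which is a rational function of the data.

\begin{lemma}\label{key}
Let $q=6$ and $\gamma_r=T_r/n+\lambda_{r+1}r^2/n^2$. For every $|z|\le\kappa^2\lambda_r$,
\[
\E\one_\cA\|w(z)\|^2\le C\gamma_r,\qquad \E\one_\cA\|w(z)\|_n^2\le C\delta_r .
\]
\end{lemma}
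\begin{proof}
Write $w=w(z)$. For $\Gamma\in\{I,\Sigma^{1/2}\}$, let $S=n^{-1}\sum_i\|\Gamma y_i\|^2$ and $\nu=\E S$. By \eqref{mink}, $\|S\|_{L^3}\le L^2\nu$.

On $\cA$, we have $\|A^{1/2}(A-z)^{-1}A^{1/2}\|_\infty\le(1-\kappa)^{-1}$ and $\|A^{-1/2}\Lambda^{1/2}\|_\infty^2\le2$. Also $BA^{-1}B^*\le P_{>r}\hat\Sigma P_{>r}$, since Schur complements of $\hat\Sigma$ are positive semi-definite. Therefore
\begin{equation}\label{det}
\|\Lambda^{1/2}(A-z)^{-1}\Lambda^{1/2}\|_\infty\le C,\qquad \|\Gamma B(A-z)^{-1}\Lambda^{1/2}\|_2^2\le CS,
\end{equation}
and in particular $\|\Gamma w\|^2\le CS$. The same holds on $\cA_i$ for $A^{(i)},B^{(i)},S^{(i)}$.

On $\cA_i$, define $M_i=(A^{(i)}-z)^{-1}$, $w^{(i)}=B^{(i)}M_ig$, and
\[
\xi_i=\langle x_i,M_ig\rangle,\qquad h_i=n^{-1}\langle x_i,M_ix_i\rangle,\qquad \hat y_i=B^{(i)}M_ix_i .
\]
The eigenvalues of $A^{(i)}$ exceed $|z|$, so $\operatorname{Re}h_i\ge0$ and $|1+h_i|\ge1$. The Sherman--Morrison formula gives
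\begin{equation}\label{sm}
\langle x_i,(A-z)^{-1}g\rangle=\frac{\xi_i}{1+h_i},\qquad w=w^{(i)}+\frac{\xi_i(y_i-\hat y_i)}{n(1+h_i)} .
\end{equation}
Let $\E_i$ denote integration over $X_i$ only. The event $\cA_i$ does not depend on $X_i$, and on it \eqref{mink} and \eqref{det} yield
\begin{equation}\label{cond}
\E_i|\xi_i|^6\le C,\qquad (\E_i\|\Gamma\hat y_i\|^6)^{1/3}\le CS^{(i)},\qquad (\E_i|h_i|^3)^{1/3}\le Cr/n .
\end{equation}

\emph{Fluctuations.} Put $Z=\one_\cA\Gamma w$ and $Z_i=\one_{\cA_i}\Gamma w^{(i)}$. By \eqref{sm},
\[
\|Z-Z_i\|^2\le n^{-2}\one_{\cA_i}|\xi_i|^2\|\Gamma(y_i-\hat y_i)\|^2+C\one_{\cA_i^c}S .
\]
H\"older's inequality, \eqref{cond} and $\PP(\cA_i^c)\le e^{-cn}$ give $\E\|Z-Z_i\|^2\le C\nu/n^2$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM}, applied to each coordinate, then gives $\E\|Z-\E Z\|^2\le C\nu/n$.

\emph{The mean.} By exchangeability, $\E Z=\E\one_\cA\langle x_1,(A-z)^{-1}g\rangle\Gamma y_1$. The contribution of $\cA\setminus\cA_1$ has norm at most
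\[
C\PP(\cA_1^c)\,\E\|\Lambda^{-1/2}x_1\|\|\Gamma y_1\|\le Ce^{-cn}\sqrt{r\nu}\le C\sqrt{\nu/n}.
\]
On $\cA_1$ we have $\E_1\xi_1y_1=0$, because $x_1$ and $y_1$ are uncorrelated. By \eqref{sm}, the contribution of $\cA_1$ is therefore $-\E\one_{\cA_1}\xi_1h_1(1+h_1)^{-1}\Gamma y_1$. Testing against a unit vector and using H\"older's inequality and \eqref{cond}, its norm is at most $C\|\Gamma P_{>r}\Sigma^{1/2}\|_\infty r/n$. Altogether,
\begin{equation}\label{second}
\E\|Z\|^2\le C\big(\nu/n+\|\Gamma P_{>r}\Sigma^{1/2}\|_\infty^2r^2/n^2\big).
\end{equation}
For $\Gamma=I$, this is the first claim. For $\Gamma=\Sigma^{1/2}$, the right-hand side is at most $C\delta_r$, and hence also $\E\one_{\cA_1}\|w^{(1)}\|_\Sigma^2=\E\|Z_1\|^2\le C\delta_r$.

\emph{The empirical norm.} From here on, $\Gamma=I$. Since $w$ is orthogonal to $U_r$, exchangeability gives $\E\one_\cA\|w\|_n^2=\E\one_\cA|\langle y_1,w\rangle|^2$. The event $\cA\setminus\cA_1$ contributes at most $C\E\one_{\cA_1^c}\|y_1\|^2S\le Ce^{-cn}T_r^2$. On $\cA_1$, by \eqref{sm},
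\[
|\langle y_1,w\rangle|\le|\langle y_1,w^{(1)}\rangle|+n^{-1}|\xi_1|\|y_1\|(\|y_1\|+\|\hat y_1\|).
\]
The first term has second moment $\E\one_{\cA_1}\|w^{(1)}\|_\Sigma^2\le C\delta_r$ on $\cA_1$. The second is a product of three factors with sixth moments. By \eqref{cond}, its second moment on $\cA_1$ is at most $Cn^{-2}T_r(T_r+\E S^{(1)})\le C\delta_r$.
\end{proof}

\begin{proposition}\label{bias}
Let $q=6$ and $1\le r\le k_n$. For every $g\in U_r$,
\[
\E\one_{\cG\cap\{\hat\lambda_{d+1}\le\theta\lambda_r\}}\|\hat P_{>d}g\|_\Sigma^2\le C\delta_r\|\Lambda^{-1/2}g\|^2 .
\]
\end{proposition}
\begin{proof}
Let $\|\Lambda^{-1/2}g\|=1$. By \eqref{norm} and \eqref{c1}, on the stated event,
\[
\|\hat P_{>d}g\|_\Sigma^2\le2\sum_{j>d}(\hat\lambda_j+\mu)\langle\hat u_j,g\rangle^2\le C\av\big(\|w(z)\|_n^2+\mu\|w(z)\|^2\big).
\]
Apply Lemma \ref{key}, noting that $\mu\gamma_r\le C\delta_r$ by \eqref{mu}.
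\end{proof}

\subsection{Analysis of the variance}\label{secvar}
\begin{proposition}\label{var}
We have $V_d\le Cd$ on $\cG$, and $\E\one_\cG V_d\le C\cN_2(t)$.
\end{proposition}
\begin{proof}
The first claim is \eqref{norm2} for $g=\hat u_j$. On $\cG$, we have $\hat\lambda_j^{-1}\le C\hat\lambda_j(\hat\lambda_j+t)^{-2}$ for $j\le d$. Thus, by the Sherman--Morrison formula,
\[
V_d\le \frac Cn\sum_{i\le n}\|(\hat\Sigma+t)^{-1}X_i\|_\Sigma^2\le\frac Cn\sum_{i\le n}\|(\hat\Sigma^{(i)}+t)^{-1}X_i\|_\Sigma^2 .
\]
In the $i$th summand, enlarge $\cG$ to the event $\{\hat\Sigma^{(i)}+t\ge(\Sigma+t)/2\}$, which does not depend on $X_i$. On this event, integration over $X_i$ gives $\|\Sigma^{1/2}(\hat\Sigma^{(i)}+t)^{-1}\Sigma^{1/2}\|_2^2\le4\cN_2(t)$.
\end{proof}

\subsection{Bounds for the prediction error}
We arrive at the main result. It holds for each individual $f$ and for every $\Sigma$.

\begin{thm}\label{main}
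Grant Assumption \ref{mom} and let $\theta\in[1/2,1)$. There are $c,C>0$ depending only on $q,L,\theta$ such that, for all $1\le d\le cn$ and $0\le r\le d$,
\[
\E\|\tilde f_d-f\|_\Sigma^2\le C\Big(\sum_{j>r}\lambda_jf_j^2+\frac{\sigma^2}{n}\min\big(d,\cN_2(\lambda_d+\mu)\big)+\Delta\sum_{j\le r}\frac{f_j^2}{\lambda_j}+R\Big)
\]
with $R=\lambda_1(\|f\|^2+\sigma^2/\lambda_d)e^{-cn}$. One may always take $\Delta=\E(\hat\lambda_{d+1}+\mu)^2$. If $q=6$, one may take
\[
\Delta=\delta_r+\tau_{r,d},\qquad \tau_{r,d}=\E\,\hat\lambda_{d+1}^2\one\{\hat\lambda_{d+1}>\theta\lambda_r\}.
\]
\end{thm}
\begin{proof}
Let $t=\lambda_d+\mu$. By Lemma \ref{bv}, the risk of $\tilde f_d$ given the design never exceeds $\lambda_1\|f\|^2+2\sigma^2\lambda_1/\lambda_d$. So the complement of the event in \eqref{good} contributes at most $CR$.

On that event, use Lemma \ref{bv}, Proposition \ref{var} and $f=P_{>r}f+P_{\le r}f$. Proposition \ref{crude} bounds both parts of the bias and yields the first choice of $\Delta$. For the second choice, treat $P_{\le r}f$ by Proposition \ref{bias} where $\hat\lambda_{d+1}\le\theta\lambda_r$, and by Proposition \ref{crude} elsewhere, using $\mu^2\le C\delta_r$.
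\end{proof}

The first two terms correspond to \eqref{oracle}. The term $\tau_{r,d}$ is bounded in Section \ref{secev}. It vanishes if the components are selected by a threshold, which is the setting of \cite{K}.

\begin{corollary}\label{thresh}
Let $q=6$, $1\le r\le cn$, $\rho>0$ and $T_r/n\le\rho\le\theta\lambda_r$. For $\hat d=\#\{j:\hat\lambda_j>\rho\}$,
\[
\E\|\hat f_{\hat d}-f\|_\Sigma^2\le C\Big(\sum_{j>r}\lambda_jf_j^2+\frac{\sigma^2}{n}\Big(r+\sum_{j>r}\frac{\lambda_j^2}{\rho^2}\Big)+\delta_r\sum_{j\le r}\frac{f_j^2}{\lambda_j}+R'\Big)
\]
with $R'=\lambda_1(\|f\|^2+\sigma^2/\rho)e^{-cn}$.
\end{corollary}
\begin{proof}
Take $t=\rho+\mu$, so that $t\le3\rho/c_0$ by \eqref{mu}. With the conventions $\hat f_0=0$ and $\hat\lambda_0=\infty$, we have $\cG=\cE\cap\cA$, and always $\hat\lambda_{\hat d+1}\le\theta\lambda_r$. Apply Propositions \ref{crude}--\ref{var} on $\cG$. Off $\cG$, use $V_{\hat d}\le n\lambda_1/\rho$.
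\end{proof}

\section{Bounds for the mean squared prediction error}
\subsection{Bounds for empirical eigenvalues}\label{secev}
The following proposition is proved in Appendix \ref{appev}.

\begin{proposition}\label{ev}
Let $d<n$, and define $k,m,\rho$ in one of two ways.
\begin{enumerate}
\item[(i)] If $X$ is sub-Gaussian, let $k=n$, $m=d$ and $\rho=\lambda_{d+1}+T_d/n$.
\item[(ii)] Under Assumption \ref{mom}, choose any integer $5\le k\le d+1$, and let $m=d+1-k$ and $\rho=\lambda_{m+1}+(n/k)^{2/q}T_m/n$.
\end{enumerate}
Then there is $C_0\ge1$ depending only on $q$ and $L$ such that
\[
\PP(\hat\lambda_{d+1}>C_0\rho)\le e^{-k},\qquad \E\,\hat\lambda_{d+1}^2\one\{\hat\lambda_{d+1}>C_0\rho\}\le5C_0^2\rho^2e^{-k}.
\]
\end{proposition}

If $\theta\lambda_r\ge C_0\rho$, then $r\le m$ and $\rho\le2T_r$. Consequently,
\begin{equation}\label{tau}
\tau_{r,d}\le C\delta_r\qquad\text{whenever }\theta\lambda_r\ge C_0\rho\text{ and }k\ge2\log n .
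\end{equation}
The last condition is automatic in case (i). We can now state the direct replacement for \eqref{old}.

\begin{corollary}\label{source}
Let $f=\Sigma^sh$ with $s\ge0$, and let $1\le d\le cn$. Take $k$ and $\rho$ as in Proposition \ref{ev}, and let $r=\#\{j:\lambda_j>2C_0\rho\}$. Then
\[
\E\|\tilde f_d-f\|_\Sigma^2\le C\Big(\rho^{1+2s}\|h\|^2+\frac{\sigma^2d}{n}+R_1+R\Big),
\]
where $C$ also depends on $s$. For $s\le1/2$, this holds with $R_1=0$ and any $q>2$. For $s>1/2$ and $q=6$, it holds with $R_1=\lambda_1^{2s-1}(\delta_r+\rho^2e^{-k})\|h\|^2$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} with $\theta=1/2$, noting that $\sum_{j>r}\lambda_jf_j^2\le(2C_0\rho)^{1+2s}\|h\|^2$. If $s\le1/2$, then $\sum_{j\le r}f_j^2/\lambda_j\le\rho^{2s-1}\|h\|^2$, and the first choice of $\Delta$ is at most $C\rho^2$ by Proposition \ref{ev} and \eqref{mu}. (If $\rho=0$, then $\Delta=0$.) If $s>1/2$, the sum is at most $\lambda_1^{2s-1}\|h\|^2$, and we use the second choice of $\Delta$.
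\end{proof}

For $s=0$, case (i) gives the bound $C((\lambda_{d+1}+T_d/n)\|f\|^2+\sigma^2d/n+R)$. This is a version in expectation of \cite[Theorem 1]{HW} without the effective rank condition.

\subsection{Lower bounds}
The two results of this section are proved in Appendices \ref{applower} and \ref{appsix}. The first shows that no part of $\delta_r$ can be omitted.

\begin{thm}\label{lower}
There are absolute constants $c,L>0$ with the following property. Let $\Sigma$ be any covariance operator, and suppose that $1\le l\le d\le cn$ and $\lambda_{d+1}+T_d/n\le c\lambda_d$. Then there is a sub-Gaussian design with constant $L$ and covariance $\Sigma$ such that, for $f=\lambda_l^{1/2}u_l$ and every $\sigma\ge0$,
\[
\E\|\tilde f_d-f\|_\Sigma^2\ge c\,\delta_d .
\]
\end{thm}

Let $\sigma=0$ in this setting. The oracle recovers $f$ exactly on $\cA$, while Theorem \ref{main} and \eqref{tau} with $r=d$ bound the risk of PCR by $C(\delta_d+R)$. So the worst risk over sub-Gaussian designs with covariance $\Sigma$ is of order $\delta_d$, up to the exponentially small $R$. If $\dim\HH=d+1$ and $d$ is proportional to $n$, then $\delta_d$ is of order $\lambda_{d+1}^2$. The corresponding factor in \cite{K} is of order $\lambda_{d+1}^2/n$. Dependence alone can thus cost a factor of order $n$.

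\begin{thm}\label{six}
Let $2<q<6$. For all large $n$, there is a design satisfying Assumption \ref{mom} with $L=4$ and $\lambda_1=2n$, for which $\tau_{1,1}=0$, $\delta_1\le5n^{-2}$ and
\[
\E\|\tilde f_1-f\|_\Sigma^2\ge n^{1-q/2}/162\qquad\text{for }f=\lambda_1^{1/2}u_1 .
\]
\end{thm}
With $\sigma=0$ and $r=d=1$, the choice $\Delta=\delta_r+\tau_{r,d}$ in Theorem \ref{main} would give a bound of order $n^{-2}$. This choice is therefore invalid for every $q<6$.

\subsection{Applications}
Constants may now also depend on $s$ and on the constants in the eigenvalue assumptions.

\subsubsection{The isotropic and spiked cases}
Let $X$ be sub-Gaussian in $\mathbb R^p$ with $p\ge n$. Suppose that $\lambda_{r+1}=\dots=\lambda_p=1$, and that $r=0$ or $\lambda_r\ge Cp/n$. For $\max(r,1)\le d\le cn$, we have $\delta_r\le2(p/n)^2$ and $\mu\ge cp/n$. Theorem \ref{main} and \eqref{tau} give
\[
\E\|\tilde f_d-f\|_\Sigma^2\le C\Big(\|P_{>r}f\|^2+\frac{p^2}{n^2}\sum_{j\le r}\frac{f_j^2}{\lambda_j}+\frac{\sigma^2}{n}\min\Big(d,r+\frac{n^2}{p}\Big)+R\Big).
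\]
This regime required independent coefficients in \cite{HW,K}.

\subsubsection{Exponential decay}
Let $X$ be sub-Gaussian and $\lambda_j\asymp e^{-\alpha j}$ with $\alpha>0$. In Corollary \ref{source}, case (i), we have $\rho\asymp e^{-\alpha d}$ and $r\ge d-C$. Hence
\[
R_1\le Ce^{-2\alpha d}\Big(\frac1n+\frac{d^2}{n^2}\Big)\|h\|^2 .
\]
The corresponding bound in \cite{W} is $Cde^{-\alpha d}\|h\|^2/n$.

\subsubsection{Polynomial decay}
Let $q=6$ and $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$. For $8\le d\le cn$, use case (ii) with $m=\lfloor d/2\rfloor$. Then $\rho\asymp d^{-\alpha}$, $r+1\ge cd$ and $\delta_r\le Cd^{1-2\alpha}/n$. The terms involving $e^{-k}$ and $R$ are absorbed by the others, and we obtain
\[
\E\|\tilde f_d-f\|_\Sigma^2\le C\Big(d^{-\alpha(1+2s)}\|h\|^2+\frac{d^{1-2\alpha}}{n}\|h\|^2+\frac{\sigma^2d}{n}\Big).
\]
In \cite{W}, the middle term is $d^{2-\alpha}\log(ed)\|h\|^2/n$, the design is sub-Gaussian, and $d^2\log(ed)\le cn$.

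\appendix
\section{Additional proofs}
\subsection{Proofs of Lemmas \ref{iso} and \ref{floor}}\label{applow}
\begin{proof}[Proof of Lemma \ref{iso}]
Let $\varepsilon=(1-\kappa)/4$, $K=(L^q/\varepsilon)^{1/(q-2)}$ and $\psi(x)=\min(x^2,K^2)$. On the set $\mathcal S=\{g:\|g\|_\Sigma^2+\mu\|g\|^2=1\}$, Assumption \ref{mom} gives $\E\psi(\langle g,X\rangle)\ge\|g\|_\Sigma^2-\varepsilon$. Put
\[
Z=\sup_{g\in\mathcal S}\Big(\E\psi(\langle g,X\rangle)-\frac1n\sum_{i\le n}\psi(\langle g,X_i\rangle)\Big).
\]
Since $\psi$ is $2K$-Lipschitz, symmetrization and contraction \cite[Chapter 11]{BLM} give $\E Z\le4K\sqrt{\cN_1(\mu)/n}$. For small $c_0$, both this bound and $K^2/n$ are at most $\varepsilon$. The bounded differences inequality then gives $\PP(Z>2\varepsilon)\le e^{-2n\varepsilon^2/K^4}$.

Omitting one summand changes the empirical mean by at most $K^2/n$. So on $\{Z\le2\varepsilon\}$, we have $\langle g,(\hat\Sigma^{(i)}+\mu)g\rangle\ge1-4\varepsilon=\kappa$ for all $g\in\mathcal S$ and all $i$.
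\end{proof}

\begin{proof}[Proof of Lemma \ref{floor}]
We may assume $T_k>0$. For $i\le k$, let $D_i$ be the squared distance from $X_i$ to the span of the $X_l$ with $l\le k$, $l\ne i$. Given these vectors, $D_i=\|QX_i\|^2$ for a projection $Q$ of corank less than $k$, so $\E_iD_i=\tr(Q\Sigma)\ge T_k$. By H\"older's inequality and \eqref{mink},
\[
\tfrac12\E_iD_i\le\E_iD_i\one\{D_i\ge\tfrac12\E_iD_i\}\le L^2(\E_iD_i)\big(\E_i\one\{D_i\ge\tfrac12\E_iD_i\}\big)^{1-2/q}.
\]
Hence $J=\{i\le k:D_i\ge T_k/2\}$ satisfies $\E|J|\ge p_0k$.

The Gram matrix $G$ of $(X_i)_{i\in J}$ is invertible. The $i$th diagonal entry of $G^{-1}$ is the inverse squared distance from $X_i$ to the span of the other vectors in this family, which is the identity behind the negative second moment method of \cite{TV}. Thus $\tr G^{-1}\le2|J|/T_k$, and at least $|J|/2$ eigenvalues of $G$ are at least $T_k/4$.

Let $N$ count the eigenvalues of $\sum_{i\le k}X_i\otimes X_i$ that are at least $T_k/4$. Then $\E N\ge p_0k/2$. By interlacing, replacing one $X_i$ changes $N$ by at most one. The bounded differences inequality gives $\PP(N\le p_0k/4)\le e^{-p_0^2k/8}$. Finally, $\sum_{i\le k}X_i\otimes X_i\le n\hat\Sigma$.
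\end{proof}

\subsection{Proof of Proposition \ref{ev}}\label{appev}
We may assume $\rho>0$. By the min-max principle, $\hat\lambda_{m+j}$ is at most the $j$th eigenvalue of $P_{>m}\hat\Sigma P_{>m}$.

In case (i), we use \cite[Theorem 9]{KL}: for sub-Gaussian $X$ and $u\ge1$, with probability at least $1-e^{-u}$, we have $\|\hat\Sigma-\Sigma\|_\infty\le C\lambda_1\max(\sqrt a,a)$, where $a=(\tr\Sigma/\lambda_1+u)/n$. Applied to $P_{>d}X$, this gives $\PP(\hat\lambda_{d+1}>C_0x\rho)\le e^{-xn}$ for $x\ge1$. In case (ii), we show that $\PP(\hat\lambda_{d+1}>C_0x\rho)\le e^{-k}x^{-k/2}$ for $x\ge1$. In both cases, the claims follow by integration.

Replacing $X$ by $P_{>m}X$, we assume $m=0$, so that $d+1=k$. We may also assume $\dim\HH\ge k$.

\emph{Step 1: $\E\sum_{j\le k}\hat\lambda_j\le Ck\rho$.} Let $p=q/2\in(1,3]$, $a=(k/n)^{1/p}$ and $\beta=\min(p-1,1)$. We have $T_0\le n\rho a$, so $\E\|X\|^{2p}\le C(n\rho)^pk/n$ by \eqref{mink}. Put $X_i'=X_i\one\{\|X_i\|^2\le n\rho\}$ and $W_i=n^{-1}(X_i'\otimes X_i'-\E X_i'\otimes X_i')$. Then
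\[
\E\|X_1-X_1'\|^2\le Ck\rho,\qquad \sum_i\E\tr W_i^4\le16n^{-3}\E\|X_1'\|^8\le Ck\rho^4 .
\]
H\"older's inequality and \eqref{mink} also give
\[
\sum_i\E W_i^2\le n^{-1}(n\rho)^{1-\beta}\,\E\|X\|^{2\beta}X\otimes X\le C\rho a^\beta\Sigma .
\]
Since $\tr\Sigma^2\le\rho T_0$ and $2\beta+1\ge p$, it follows that $\|\sum_i\E W_i^2\|_2^2\le C\rho^4na^{2\beta+1}\le Ck\rho^4$. Expanding the fourth power and using $\tr(W_iW_lW_iW_l)\le\tr(W_i^2W_l^2)$, we get
\[
\E\tr\Big(\sum_iW_i\Big)^4\le\sum_i\E\tr W_i^4+3\Big\|\sum_i\E W_i^2\Big\|_2^2\le Ck\rho^4 .
\]
By the triangle inequality for the sum of the $k$ largest singular values,
\[
\E\sum_{j\le k}\hat\lambda_j\le k\lambda_1+k^{3/4}(Ck\rho^4)^{1/4}+\E\|X_1-X_1'\|^2\le Ck\rho .
\]

\emph{Step 2: the tail.} For $u>0$, let $Z=\sum_{j\le k}\hat\lambda_j/(\hat\lambda_j+u)$, and let $Z_i\le Z$ be the same function of $\hat\Sigma^{(i)}$. Let $D$ be the compression of $\hat\Sigma$ to $\hat U_k$, and put $v_i=n^{-1/2}\hat P_{\le k}X_i$, $b_i=(D+u)^{-1}v_i$ and $\ell_i=\langle v_i,b_i\rangle$. Since $D\ge v_i\otimes v_i$, we have $\ell_i\ge\ell_i^2+u\|b_i\|^2$ and $\ell_i<1$. The compression of $\hat\Sigma^{(i)}$ to $\hat U_k$ is $D-v_i\otimes v_i$, and compression does not increase eigenvalues. Therefore
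\[
Z-Z_i\le u\tr\big((D-v_i\otimes v_i+u)^{-1}-(D+u)^{-1}\big)=\frac{u\|b_i\|^2}{1-\ell_i}\le\ell_i .
\]
As $\sum_i\ell_i=Z$, we have $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. For such self-bounding variables, \cite[Theorem 6.12]{BLM} states that $\log\E e^{\eta(Z-\E Z)}\le(e^\eta-\eta-1)\E Z$ for $\eta\in\mathbb R$. This implies $\PP(Z\ge z)\le(e\E Z/z)^z$ for $z>0$. By Step 1, $\E Z\le Ck\rho/u$. Hence
\[
\PP(\hat\lambda_k\ge u)\le\PP(Z\ge k/2)\le(C\rho/u)^{k/2}.
\]
Take $u=C_0x\rho$ with $C_0$ large. \qed

\subsection{Proof of Theorem \ref{lower}}\label{applower}
We may assume $\lambda_{d+1}>0$. Let $\varepsilon=(\lambda_{d+1}+T_d/n)/\lambda_d$, $r=d$, $\theta=1/2$ and $g=f$. All constants below are absolute. By decreasing $c$ in the statement, we can make $\varepsilon$ small and $n$ large.

\emph{The design.} Take independent uniform signs $e,\chi$ and standard normal variables $G_j$. Let $X=\sum_j\lambda_j^{1/2}\eta_ju_j$, where
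\[
\eta_l=e,\qquad \eta_{d+1}=\chi e,\qquad \eta_j=\sqrt{1+\chi}\,G_j\ \ (j\le d,\ j\ne l),\qquad \eta_j=G_j\ \ (j>d+1).
\]
The $\eta_j$ are centered and orthonormal. Conditioning on $\chi$ shows that $X$ is sub-Gaussian with an absolute constant. Let $\cB$ be the intersection of the event in \eqref{good} with $\{\hat\lambda_{d+1}\le C_0\varepsilon\lambda_d\}$. By Proposition \ref{ev}, $\PP(\cB^c)\le5e^{-cn}$. Put $F=\hat P_{>d}f$ and $w=w(0)$. By Lemma \ref{bv}, it suffices to show that $b^2:=\E\one_\cB\|F\|_\Sigma^2\ge c\delta_d$.

\emph{Step 1: $F$ is close to $-w$.} Write $F+w=\hat P_{>d}(f+w)+\hat P_{\le d}w$. By \eqref{c2}, \eqref{norm} and Lemma \ref{key},
\[
\E\one_\cB\|\hat P_{>d}(f+w)\|^2\le C\varepsilon^2\gamma_d,\qquad \E\one_\cB\|\hat P_{>d}(f+w)\|_\Sigma^2\le C\varepsilon^2\delta_d .
\]
Moreover, $\E\one_\cB\|\hat P_{\le d}w\|^2\le2\lambda_d^{-1}\E\one_\cB\|w\|_n^2\le C\delta_d/\lambda_d$. We have $\delta_d\le2\varepsilon\lambda_d\gamma_d$, and $\|P_{>d}v\|_\Sigma^2\le\min(\|v\|_\Sigma^2,\varepsilon\lambda_d\|v\|^2)$ for every $v$. Hence
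\begin{equation}\label{close}
\E\one_\cB\|F+w\|^2\le C\varepsilon\gamma_d,\qquad \E\one_\cB\|P_{>d}F+w\|_\Sigma^2\le C\varepsilon\delta_d .
\end{equation}

\emph{Step 2: the size of $w$.} Let $\boldsymbol\eta_j\in\mathbb R^n$ collect the $n$ observations of $\eta_j$, and let $\mathbf e=\boldsymbol\eta_l$. Let $H$ be the orthogonal projection onto the span of the $\boldsymbol\eta_j$ with $j\le d$, $j\ne l$. Put $V=\mathbf e^TH\mathbf e$. The formula for a single least squares coefficient gives, on $\cA$,
\[
w=\sum_{j>d}\lambda_j^{1/2}\frac{\zeta_j}{n-V}u_j,\qquad \zeta_j=\mathbf e^T(I-H)\boldsymbol\eta_j,\qquad 0<n-V\le n .
\]
Let $N$ be the number of observations with $\chi=1$. Since $H$ is independent of $\mathbf e$, we have $\E(V|N)=\E(\tr H|N)=\min(d-1,N)$.

For $j>d+1$, the variable $\zeta_j$ is conditionally centered normal with variance $n-V$. So $\E\zeta_j^2\ge n/2$.

The range of $H$ is supported on the observations with $\chi=1$, where $\eta_{d+1}=e$. Thus $\zeta_{d+1}=2N-n-V$, and
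\[
\E(\zeta_{d+1}|N)=2N-n-\min(d-1,N).
\]
This function of $N$ has increments at least one, so its variance is at least $\operatorname{Var}N=n/4$. Its mean is at most $-(d-1)/2$. Hence $\E\zeta_{d+1}^2\ge(n+d^2)/16$.

Since $\E\zeta_j^4\le Cn^4$ for all $j>d$, restricting to $\cB$ changes these lower bounds by at most a factor of two for large $n$. We conclude that
\begin{equation}\label{size}
\E\one_\cB\|w\|^2\ge c\gamma_d,\qquad \E\one_\cB\|w\|_\Sigma^2\ge c\delta',\qquad \delta'=\frac1n\sum_{j>d}\lambda_j^2+\frac{d^2\lambda_{d+1}^2}{n^2}.
\end{equation}

\emph{Step 3.} For small $\varepsilon$, \eqref{close} and \eqref{size} give $\E\one_\cB\|F\|^2\ge c\gamma_d\ge cT_d/n$. Moreover,
\begin{equation}\label{quartic}
\|F\|_\Sigma^2\ge\lambda_l\langle u_l,F\rangle^2=\langle f,F\rangle^2=\|F\|^4 .
\end{equation}
So $b\ge cT_d/n$ by Jensen's inequality. Using $\|F\|_\Sigma\ge\|P_{>d}F\|_\Sigma$, \eqref{close} and \eqref{size} also give $b\ge c\sqrt{\delta'}-C\sqrt{\varepsilon\delta_d}$. Add the two bounds and use $\delta_d\le2\delta'+2(T_d/n)^2$. This yields $2b\ge(c-C\sqrt\varepsilon)\sqrt{\delta_d}$, which proves the claim for small $\varepsilon$. \qed

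\subsection{Proof of Theorem \ref{six}}\label{appsix}
Let $\HH=\mathbb R^{n+1}$, $\lambda_1=2n$ and $\lambda_2=\dots=\lambda_{n+1}=1/n$. Then $T_1=1$ and $\delta_1\le5n^{-2}$. Put $p=n^{-q/2}$, and let $n$ be so large that $np\le1/2$. Define $X=W\Sigma^{1/2}Z$, where $Z$ has independent uniform sign coordinates and $W\ge0$ is independent of $Z$. We let $W^2=n$ with probability $p$, and $W^2=(1-np)/(1-p)\le1$ otherwise.

Then $\E W^2=1$ and $\E W^q\le2$, so Khintchine's inequality gives Assumption \ref{mom} with $L=4$. We always have $\hat\lambda_2\le\tr(P_{>1}\hat\Sigma)=n^{-1}\sum_iW_i^2\le\lambda_1/2$, whence $\tau_{1,1}=0$.

With probability at least $np/2$, exactly one $W_i^2$ equals $n$. Condition on such values of the $W_i$. Then $1\le n^{-1}\sum_iW_i^2\le2$, so $\lambda_1\le\hat\lambda_1\le\tr\hat\Sigma\le3\lambda_1$ and $\tilde f_1=\hat f_1$. For $F=\hat P_{>1}f$, the identity $P_{>1}f=0$ gives
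\[
P_{>1}\hat\Sigma f=P_{>1}(\hat\Sigma-\hat\lambda_1)f=P_{>1}(\hat\Sigma-\hat\lambda_1)F .
\]
Thus $\|P_{>1}\hat\Sigma f\|\le3\lambda_1\|F\|$. On the other hand,
\[
P_{>1}\hat\Sigma f=\frac{\lambda_1}{n}\sum_{i\le n}W_i^2Z_{i1}P_{>1}\Sigma^{1/2}Z_i
\]
has conditional second moment $\lambda_1^2n^{-2}\sum_iW_i^4\ge\lambda_1^2$. The conditional expectation of $\|F\|^2$ is therefore at least $1/9$. By \eqref{quartic} with $l=1$ and Jensen's inequality, that of $\|F\|_\Sigma^2$ is at least $1/81$. Multiplying by $np/2$ and using Lemma \ref{bv} completes the proof. \qed

\end{document}
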